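# The ADMM at a Fixed Inner Accuracy: Sharp Worst-Case Errors and the Case of LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implementations of the alternating direction method of multipliers (ADMM) often stop the inner solver at a fixed tolerance, whereas the standard theory requires summable or relative errors. Yue, Yang, Wang and Yuan asked what a fixed tolerance guarantees and how to choose it. We answer both questions when accuracy is measured by $\varepsilon$-subgradients. This includes regularized least squares with the Woodbury-reduced linear system solved to residual $\delta$.

For every two-block convex problem with a KKT point and solvable subproblems, the errors contribute only $O(\varepsilon\log t)$ to the bound on the squared residual of the $t$-th iterate. For the LASSO with data matrix $Q$ and penalty parameter $\beta$, put $\gamma=\max\{1,\|Q\|/\sqrt\beta\}$ and $m=\min\{\gamma,\sqrt t\}$. The contributions to the squared residual, squared prediction error and objective error are then of order
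$$\delta^2\log 2m,\qquad \delta^2(m+\log t),\qquad \delta^2(\gamma^2\log 2m+\log t).$$
All three are sharp up to absolute constants, in the worst case over instances and admissible errors.

Consequently, nonincreasing tolerances make the LASSO objective converge, uniformly over instances with bounded $\gamma$ and bounded initial distance, if and only if $\delta_k=o((\log k)^{-1/2})$. When the constraint matrix of the quadratic block may be rectangular, the corresponding threshold for the prediction error is $\delta_k=o(k^{-1/4})$.

**Keywords:** Convex programming; Alternating direction method of multipliers; Fixed tolerance; Error accumulation; Last iterate; LASSO

## 1 Introduction

We study how the ADMM accumulates subproblem errors that do not tend to zero. Our guiding model is
$$\min_{x,y}\ \tfrac12\|Qx-q\|^2+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$
where $Q\in\mathbb R^{p\times n}$, the function $g$ is closed, proper and convex, and $A$ has full column rank. The choice $A=I$, $B=-I$, $b=0$, $g=\tau\|\cdot\|_1$ gives the LASSO.

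With penalty parameter $\beta>0$ and multiplier $\lambda^k$, the $x$-subproblem is
$$(Q^TQ+\beta A^TA)x=h^k,\qquad h^k:=Q^Tq+A^T\big(\lambda^k-\beta(By^k-b)\big).\tag{1.2}$$
When $p\ll n$, the Woodbury identity reduces it to a smaller system. Put $W=(\beta A^TA)^{-1}$. One solves $(I+QWQ^T)\eta=QWh^k$ approximately, obtains $\eta^{k+1}$, and sets
$$x^{k+1}=W(h^k-Q^T\eta^{k+1}),\qquad e_k:=QWh^k-(I+QWQ^T)\eta^{k+1}.\tag{1.3}$$

Yue, Yang, Wang and Yuan [25] proved convergence when each inner solve reduces the residual of its warm start by a sufficiently small factor. They were motivated by two questions about the simpler rule
$$\|e_k\|\le\delta\qquad\text{for all }k.\tag{1.4}$$
Does any guarantee survive under such a rule, and can the tolerance be chosen in advance? Their experiments, which use a normalized form of (1.4), show that a tolerance can work well on one dataset and fail on another. Their adaptive criterion avoids both questions.

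Exact convergence under (1.4) is impossible in general, because a constant $e_k$ amounts to changing $q$. The substantial issue is whether errors that vary with $k$ build up.

**Earlier work.** The classical theorem [9] assumes summable errors, and the pointwise rate in [15] assumes weighted summability. Relative criteria [10, 25] force the errors to vanish. Persistent errors can be treated under strong convexity [14], or for averaged iterates on a bounded domain [16]. The closest last-iterate result known to us is the estimate of Bravo, Cominetti and Pavez-Signé [2] for inexact Krasnosel'skii–Mann iterations. For errors of norm $\delta$, its contribution to the squared residual has order $\delta^2t$.

Errors measured by $\varepsilon$-subgradients are known to be milder than errors measured in norm [19, 21, 24]. Ergodic estimates absorb them additively; see also [8, 17]. Such estimates do not control the last iterate, which is what implementations normally test and return.

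**Main findings.** Rule (1.4) is an $\varepsilon$-subgradient criterion with $\varepsilon=\delta^2/2$. For (1.1), let $\gamma=\max\{1,\|QA^{-1}\|/\sqrt\beta\}$ if $A$ is square, let $\gamma=\infty$ otherwise, and put $m=\min\{\gamma,\sqrt t\}$.

1. We bound the contribution of the errors at iteration $t$ by the orders in the table below (Theorem 4.2). The theorem covers general convex objectives and allows both subproblems to be inexact.
2. Each order is attained (Theorem 5.1). For finite $\gamma$, the examples are LASSO problems started at their solution.
3. We characterize the nonincreasing tolerance sequences that give uniform convergence of these three quantities (Theorem 6.1). For the LASSO objective, summability is replaced by $\delta_k^2\log k\to0$.

| Quantity at the last iterate | Worst-case contribution of the errors |
|---|---|
| Squared residual | $\delta^2\log 2m$ |
| Squared prediction error | $\delta^2(m+\log t)$ |
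| Objective error, for $\gamma<\infty$ | $\delta^2(\gamma^2\log 2m+\log t)$ |

The choice of linear system matters. If the tolerance is imposed on (1.2), the LASSO objective error can have order $\delta^2t$, even after averaging (Section 5.4). The Woodbury reduction, introduced to lower the dimension, therefore also improves the worst-case stability.

Our lower bounds range over all errors that pass the test, and the instances depend on $t$. They describe the stopping rule. We do not claim that a particular solver, such as conjugate gradients (CG), produces the worst errors.

The proof restarts the exact ADMM from the inexact iterates at times $t-2,t-4,t-8,\dots$ and compares neighboring restarts. It rests on two estimates for pairs of exact trajectories, Propositions 3.3 and 3.4. Logarithmic last-iterate losses are familiar for subgradient methods [11, 22], where one compares the objective with its value at earlier iterates. The ADMM has the additional feature that its primal and dual variables can oscillate, and this produces the terms involving $m$.

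Section 2 states the algorithm. Section 3 develops the comparison estimates, and Section 4 proves the upper bounds. Section 5 gives matching examples, Section 6 derives rules for the tolerance, and Section 7 concludes.

## 2 Algorithm

We work in finite-dimensional Euclidean spaces with the more general problem
$$F^\star=\min\{f(x)+g(y):\ Ax+By=b\}.\tag{2.1}$$
The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$.

**Assumption 2.1.** The functions $f$ and $g$ are closed, proper and convex. There is a KKT point:
$$A^T\lambda^\star\in\partial f(x^\star),\qquad B^T\lambda^\star\in\partial g(y^\star),\qquad Ax^\star+By^\star=b.$$
For every $w$, both $f(x)+\frac\beta2\|Ax-w\|^2$ and $g(y)+\frac\beta2\|By-w\|^2$ attain their minima.

Two parameters record any additional structure.

- $Q$ is a matrix such that $f-\frac12\|Q\cdot\|^2$ is convex. The choice $Q=0$ is always allowed.
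- $\gamma$ belongs to $[1,\infty]$. A finite value means that $A$ is invertible and $u\mapsto f(A^{-1}u)$ has a $\beta\gamma^2$-Lipschitz gradient. The value $\infty$ imposes no condition.

For (1.1), we always take $Q$ to be the data matrix.

Recall that $\xi\in\partial_\varepsilon f(x)$ means $f(x')\ge f(x)+\langle\xi,x'-x\rangle-\varepsilon$ for all $x'$.

---

**Algorithm 1** (ADMM with fixed accuracy)

**Require:** $\beta>0$, tolerances $\varepsilon_x,\varepsilon_y\ge0$, and $(y^0,\lambda^0)$ with $B^T\lambda^0\in\partial_{\varepsilon_y}g(y^0)$.

For $k=0,1,\dots$:

1. Find $x^{k+1}$ with $A^T[\lambda^k-\beta(Ax^{k+1}+By^k-b)]\in\partial_{\varepsilon_x}f(x^{k+1})$.
2. Find $y^{k+1}$ with $B^T[\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b)]\in\partial_{\varepsilon_y}g(y^{k+1})$.
3. Set $\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b)$.

---

We write $\varepsilon=\varepsilon_x+\varepsilon_y$. The requirement on $(y^0,\lambda^0)$ holds automatically after one iteration, and it holds for the LASSO started at zero. For a proximal subproblem, an inclusion of the above type results from solving the dual subproblem to a prescribed duality gap [24].

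**Lemma 2.2.** *For the model (1.1), the update (1.3) with $\|e_k\|\le\delta$ satisfies Step 1 with $\varepsilon_x=\delta^2/2$.*

*Proof.* By (1.3), $e_k=Qx^{k+1}-\eta^{k+1}$ and $h^k-\beta A^TAx^{k+1}=Q^T\eta^{k+1}$. Hence, as in [25, Section 3.2],
$$A^T[\lambda^k-\beta(Ax^{k+1}+By^k-b)]=Q^T(Qx^{k+1}-q-e_k).\tag{2.2}$$
For all $x$ and $h$,
$$f(x+h)-f(x)-\langle Qx-q-e_k,Qh\rangle=\tfrac12\|Qh\|^2+\langle e_k,Qh\rangle\ge-\tfrac12\|e_k\|^2.\qquad\square$$

We measure the last iterate by
$$\begin{aligned}
\mathrm{Res}_t&=\beta\|B(y^{t+1}-y^t)\|^2+\beta^{-1}\|\lambda^{t+1}-\lambda^t\|^2,\\
\mathrm{Fit}_t&=\|Q(x^{t+1}-x^\star)\|^2,\\
\mathrm{Obj}_t&=F(y^t)-F^\star,\qquad F(y):=f(A^{-1}(b-By))+g(y).
\end{aligned}$$
The first is the residual used in [13, 25]. The third is considered only when $\gamma<\infty$; for the LASSO, $F$ is the usual objective. The initial distance is
$$D=\big\|\sqrt\beta B(y^0-y^\star)+(\lambda^0-\lambda^\star)/\sqrt\beta\big\|.$$

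## 3 Stability analysis

### 3.1 Preliminaries

Replacing $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta b,\lambda/\sqrt\beta)$ leaves $\gamma$, $D$ and the three measures unchanged. We therefore take $\beta=1$ in all proofs.

We use the Douglas–Rachford form of the ADMM [9]. An *$\varepsilon$-step at $z$* is a tuple $(x,y,a,s)$ such that, with $u=Ax$ and $v=b-By$,
$$v+s=z,\qquad u+a=v-s,\qquad A^Ta\in\partial_{\varepsilon_x}f(x),\qquad -B^Ts\in\partial_{\varepsilon_y}g(y).$$
Its *displacement* and *value* are
$$d=u-v=-(a+s),\qquad \Psi=f(x)+g(y)-\langle a,d\rangle.$$
The value is a variant of the Douglas–Rachford envelope [18]. A step is *exact* if both tolerances are zero. By Assumption 2.1, an exact step exists at every $z$.

For Algorithm 1, put
$$z_k=b-By^k-\lambda^k,\qquad s_k=-\lambda^k,\qquad a_k=\lambda^k-(Ax^{k+1}+By^k-b).$$
Then $(x^{k+1},y^k,a_k,s_k)$ is an $\varepsilon$-step at $z_k$, and $z_{k+1}=z_k+d_k$. Likewise, $(x^\star,y^\star,\lambda^\star,-\lambda^\star)$ is an exact step at $z^\star=b-By^\star-\lambda^\star$, with displacement zero and value $F^\star$. Also, $D=\|z_0-z^\star\|$.

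**Lemma 3.1.** *Take an $\varepsilon$-step at $z$ and an exact step at $z'$. Mark the latter by primes, and write $\hat z=z-z'$, $\hat d=d-d'$, and so on. Then*
$$\|\hat z+\hat d\|^2+\|\hat d\|^2+2\langle\hat a,\hat u\rangle+2\langle\hat s,\hat v\rangle=\|\hat z\|^2,\tag{3.1}$$
$$\|\hat z+\hat d\|^2+\|\hat d\|^2+\|Q\hat x\|^2\le\|\hat z\|^2+2\varepsilon,\tag{3.2}$$
$$\Psi-\Psi'\le-\langle d,\hat v\rangle-\langle\hat a,d'\rangle+\varepsilon\le(\|d\|+\|d'\|)\sqrt{\|\hat z\|^2+4\varepsilon}+\varepsilon.\tag{3.3}$$

*Proof.* Since $\hat z+\hat d=\hat u+\hat s$,
$$\langle\hat d,\hat z+\hat d\rangle=-\langle\hat a+\hat s,\hat u\rangle+\langle\hat u-\hat v,\hat s\rangle=-\langle\hat a,\hat u\rangle-\langle\hat s,\hat v\rangle.$$
This is (3.1). Adding the subgradient inequalities of the two steps gives
$$\langle\hat a,\hat u\rangle\ge\tfrac12\|Q\hat x\|^2-\varepsilon_x,\qquad\langle\hat s,\hat v\rangle\ge-\varepsilon_y,$$
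and (3.2) follows. The same inequalities give
$$\|\hat v\|^2\le\|\hat z\|^2+2\varepsilon_y,\qquad \|\hat a\|^2\le\|\hat v-\hat s\|^2+2\varepsilon_x\le\|\hat z\|^2+4\varepsilon.$$
Finally,
$$\Psi-\Psi'\le\langle a,\hat u\rangle+\langle s,\hat v\rangle-\langle a,d\rangle+\langle a',d'\rangle+\varepsilon.$$
Substituting $\hat u=\hat v+d-d'$ and $a+s=-d$ proves (3.3). □

For exact steps, $d$, $Qx$ and $\Psi$ are thus functions of $z$. We denote them by $d(z)$, $P(z)$ and $\Psi(z)$, and put $r(z)=\|d(z)\|$. With $\varepsilon=0$, inequalities (3.2) and (3.3) imply
$$\max\Big\{\tfrac12\|P(z)-P(z')\|^2,\ |\Psi(z)-\Psi(z')|\Big\}\le\|z-z'\|\big(r(z)+r(z')\big).\tag{3.4}$$

### 3.2 Optimality

When $\gamma<\infty$, put $\varphi(u)=f(A^{-1}u)$. We use the standard inequalities
$$\frac{\|\nabla\varphi(u)-\nabla\varphi(u')\|^2}{2\gamma^2}\le\varphi(u)-\varphi(u')-\langle\nabla\varphi(u'),u-u'\rangle\le\frac{\gamma^2}2\|u-u'\|^2.\tag{3.5}$$
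The Lagrangian gap
$$G(x,y)=f(x)+g(y)-F^\star-\langle\lambda^\star,Ax+By-b\rangle$$
is the sum of the nonnegative linearization errors of $f$ and $g$ at the KKT point. Therefore
$$G\ge\tfrac12\|Q(x-x^\star)\|^2,\qquad\text{and}\qquad G\ge\frac{\|\nabla\varphi(Ax)-\lambda^\star\|^2}{2\gamma^2}\quad\text{if }\gamma<\infty.\tag{3.6}$$

**Lemma 3.2.** *Let $\gamma<\infty$. Every $\varepsilon$-step satisfies*
$$F(y)\le\Psi+\gamma^2\|d\|^2+\varepsilon,\tag{3.7}$$
*and every $z$ satisfies*
$$\|P(z)-Qx^\star\|^2\le4(\Psi(z)-F^\star)+4\gamma^2r(z)^2.\tag{3.8}$$

*Proof.* Since $a\in\partial_\varepsilon\varphi(u)$, (3.5) gives $\langle a-\nabla\varphi(u),h\rangle\le\varepsilon+\gamma^2\|h\|^2/2$ for every $h$. Thus $\|a-\nabla\varphi(u)\|\le\gamma\sqrt{2\varepsilon}$, and
$$F(y)-\Psi=\varphi(v)-\varphi(u)-\langle a,v-u\rangle\le\tfrac12\gamma^2\|d\|^2+\gamma\sqrt{2\varepsilon}\|d\|\le\gamma^2\|d\|^2+\varepsilon.$$
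For an exact step, $a=\nabla\varphi(u)$. By (3.6),
$$G=\Psi-F^\star+\langle a-\lambda^\star,d\rangle\le\Psi-F^\star+\tfrac12G+\gamma^2\|d\|^2.$$
The first inequality in (3.6) now gives (3.8). □

### 3.3 Comparison of exact trajectories

In this subsection, $(z_k)$ and $(z_k')$ are exact trajectories, so $z_{k+1}=z_k+d(z_k)$. Write $d_k=d(z_k)$ and $r_k=\|d_k\|$. Applying (3.1) to consecutive points gives
$$r_{k+1}^2+\|d_{k+1}-d_k\|^2+2\langle a_{k+1}-a_k,u_{k+1}-u_k\rangle\le r_k^2.\tag{3.9}$$
The inner product is nonnegative, so $r_k$ is nonincreasing, as is well known [7, 13].

Put $\rho=\|z_0-z_0'\|$ and $r'=r(z_0')$. By (3.2), we have $\|z_k-z_k'\|\le\rho$ and $\sum_k\|d_k-d_k'\|^2\le\rho^2$. Hence
$$\sum_{k<\ell}r_k\le\ell r'+\sqrt\ell\,\rho.\tag{3.10}$$
In particular, $r_\ell\le r'+\rho/\sqrt\ell$. The next result shows that these two terms essentially add in squares. This improvement gives $\log t$ in place of $\log^2t$ in the residual bound.

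**Proposition 3.3.** *For every $\ell\ge1$,*
$$r_\ell^2\le\Big(r'+\frac{4\rho}\ell\Big)^2+\frac{12\rho^2}\ell.$$

*Proof.* Put $\Delta_k=z_k-z_k'$, $w_k=2k+1$ and $\xi_k=\|d_{k+1}-d_k\|$. Convexity of the squared norm gives
$$r_k^2\le\|d_k'\|^2+2\langle d_k,d_k-d_k'\rangle\le r'^2+2\langle d_k,\Delta_{k+1}-\Delta_k\rangle.$$
Multiply by $w_k$, sum over $0\le k<\ell$, and sum by parts. We have $\|\Delta_k\|\le\rho$, $\|w_0d_0\|=r_0$, and
$$\|w_kd_k-w_{k-1}d_{k-1}\|\le2r_k+w_{k-1}\xi_{k-1},\qquad w_{\ell-1}r_{\ell-1}\le2\sum_{k<\ell}r_k.$$
It follows that
$$\sum_{k<\ell}w_kr_k^2\le\ell^2r'^2+8\rho\sum_{k<\ell}r_k+2\rho\sum_{k=0}^{\ell-2}w_k\xi_k.$$
On the other hand, (3.9) gives $r_k^2\ge r_{\ell-1}^2+\sum_{i=k}^{\ell-2}\xi_i^2$. Hence
$$\sum_{k<\ell}w_kr_k^2\ge\ell^2r_{\ell-1}^2+\sum_{k=0}^{\ell-2}(k+1)^2\xi_k^2.$$
Since $2\rho w_k\xi_k-(k+1)^2\xi_k^2\le4\rho^2$, these two estimates and (3.10) yield
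$$\ell^2r_\ell^2\le\ell^2r'^2+8\ell\rho r'+8\sqrt\ell\,\rho^2+4\ell\rho^2.\qquad\square$$

Under smoothness, a stronger estimate holds once $\ell$ exceeds a multiple of $\gamma^2$. Its proof adapts the weighted summation behind the regularizing effect of gradient flows [3].

**Proposition 3.4.** *Let $\gamma<\infty$, let $\ell\ge576\gamma^2$ be divisible by $4$, and put $\theta=12\gamma/\sqrt\ell\le1/2$. Then*
$$r_\ell\le(1+\theta)\Big(r'+\frac{8\rho}\ell\Big)+3\theta^{3/2}\frac\rho{\sqrt\ell}.$$

*Proof.* We first show that every exact trajectory satisfies
$$r_N^2\le\frac{\|z_N-z_0\|^2}{N^2}+\frac{6\gamma}{\sqrt N}\,r_0^2\qquad(N\ge1).\tag{3.11}$$
Write $\Psi_k=\Psi(z_k)$. Since $v_k=z_{k+1}+a_k$, the first inequality in (3.3) reads
$$\Psi_k-\Psi_j\le-\langle d_k,z_{k+1}-z_{j+1}\rangle-\langle a_k-a_j,d_k+d_j\rangle.\tag{3.12}$$
By (3.5), the inner product in (3.9) is at least $\gamma^{-2}\|a_{k+1}-a_k\|^2$. Therefore
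$$\Lambda:=\sum_{k=0}^{N-2}\|a_{k+1}-a_k\|\le\gamma r_0\sqrt{N/2}.$$
Apply (3.12) to each difference in the identity
$$0=\sum_{k=1}^{N-1}k(\Psi_k-\Psi_{k-1})+\sum_{k=0}^{N-1}(\Psi_k-\Psi_{N-1}).$$
The terms containing $a$ contribute at most $4Nr_0\Lambda$. Moreover,
$$\sum_{k<N}\langle d_k,z_N-z_{k+1}\rangle=\tfrac12\|z_N-z_0\|^2-\tfrac12\sum_{k<N}r_k^2.$$
We obtain
$$\tfrac12N^2r_N^2\le\sum_{k<N}(k+\tfrac12)r_k^2\le\tfrac12\|z_N-z_0\|^2+4Nr_0\Lambda,$$
which implies (3.11).

Now take $N=\ell/4$ and $K=r'+8\rho/\ell$. Comparison with the second trajectory gives $\|z_{(i+1)N}-z_{iN}\|\le Nr'+2\rho=NK$. Applying (3.11) from time $iN$ yields
$$r_{(i+1)N}^2\le K^2+\theta r_{iN}^2\qquad(i=1,2,3).$$
By (3.10), $r_N^2\le2K^2+8\rho^2/\ell$. Consequently,
$$r_\ell^2\le(1+\theta+\theta^2+2\theta^3)K^2+8\theta^3\rho^2/\ell\le(1+\theta)^2K^2+9\theta^3\rho^2/\ell.\qquad\square$$

## 4 Worst-case error bounds

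### 4.1 Ergodic error

We begin with averaged iterates as a benchmark. The argument is the standard ergodic one [12, 17], with the tolerance retained.

**Proposition 4.1.** *Under Assumption 2.1, put $\bar x_t=\frac1t\sum_{k<t}x^{k+1}$ and $\bar y_t=\frac1t\sum_{k<t}y^k$. Then*
$$G(\bar x_t,\bar y_t)\le\frac{D^2}{2t}+\varepsilon,\qquad\sqrt\beta\,\|A\bar x_t+B\bar y_t-b\|\le\frac{2D}t+\sqrt{\frac{2\varepsilon}t}.$$
*If $\gamma<\infty$, then $\limsup_tF(\bar y_t)\le F^\star+\varepsilon$.*

*Proof.* Compare each step with the exact step at $z^\star$. The subgradient inequalities and (3.1) give
$$G(x^{k+1},y^k)\le\langle\hat a,\hat u\rangle+\langle\hat s,\hat v\rangle+\varepsilon\le\tfrac12\|z_k-z^\star\|^2-\tfrac12\|z_{k+1}-z^\star\|^2+\varepsilon.$$
Summation and convexity prove the first bound. They also give
$$\|z_k-z^\star\|^2\le D^2+2\varepsilon k.\tag{4.1}$$
The averaged constraint violation is $\bar d=(z_t-z_0)/t$, which proves the second bound. Finally, (3.5) and (3.6) give
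$$F(\bar y_t)-F^\star\le\Big(\sqrt{G(\bar x_t,\bar y_t)}+\gamma\|\bar d\|/\sqrt2\Big)^2.\qquad\square$$

### 4.2 Non-ergodic error

**Theorem 4.2.** *Let Assumption 2.1 hold, let $Q$ and $\gamma\in[1,\infty]$ be as in Section 2, and let $t\ge2$. With $m=\min\{\gamma,\sqrt t\}$, every run of Algorithm 1 satisfies*
$$\mathrm{Res}_t\lesssim\frac{D^2}t+\varepsilon\log2m,\tag{4.2}$$
$$\mathrm{Fit}_t\lesssim\frac{mD^2}t+\varepsilon(m+\log t).\tag{4.3}$$
*If $\gamma<\infty$, it also satisfies*
$$\mathrm{Obj}_t\lesssim\frac{\gamma^2D^2}t+\varepsilon(\gamma^2\log2m+\log t).\tag{4.4}$$

*Proof.* Put $\omega^2=\varepsilon+D^2/t$. The letters $z_k$ and $d_k$ again refer to Algorithm 1.

*Step 1: exact restarts.* Choose $J\ge0$ with $2^{J+1}\le t<2^{J+2}$, and put $\ell_j=2^j$. For $0\le j\le J$, let $(\zeta_k^j)_{k\ge t-2\ell_j}$ be the exact trajectory that starts from $z_{t-2\ell_j}$ at time $t-2\ell_j$. Put $\zeta_k^{J+1}=z^\star$ for all $k$. Define
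$$R_j=r(\zeta^j_{t-\ell_j})\quad(j\le J+1),\qquad\rho_j=\|\zeta^j_{t-2\ell_j}-\zeta^{j+1}_{t-2\ell_j}\|\quad(j\le J).$$
Thus $R_{J+1}=0$. Iterating (3.2), and using (4.1) for $j=J$, gives
$$\rho_j\le2\sqrt{\varepsilon\ell_j}\quad(j<J),\qquad\rho_j\le3\omega\sqrt{\ell_j}\quad(j\le J).\tag{4.5}$$
Because $\zeta^0$ starts at time $t-2$, inequality (3.2) also gives
$$\|z_t-\zeta_t^0\|^2\le4\varepsilon,\qquad\|d_t-d(\zeta_t^0)\|^2+\|Qx^{t+1}-P(\zeta_t^0)\|^2\le6\varepsilon.\tag{4.6}$$

*Step 2: residuals of the restarts.* We apply Section 3.3 to $\zeta^j$ and $\zeta^{j+1}$ from time $t-2\ell_j$. The parameters are $\ell=\ell_j$, $\rho=\rho_j$, $r'=R_{j+1}$ and $r_\ell=R_j$.

Let $j_*$ be the smallest $j\le J$ with $\ell_j\ge576\gamma^2$, and put $j_*=J+1$ if there is none. In both cases,
$$m^2/2\le\ell_{j_*}\le1152m^2.$$
If $j_*\le J$, then $m=\gamma$.

For $j_*\le j\le J$, use Proposition 3.4. The numbers $\theta_j=12\gamma/\sqrt{\ell_j}$ have sum less than $2$ over this range, so $\prod(1+\theta_j)\lesssim1$. By (4.5),
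$$R_j\lesssim\sum_{i=j}^J\Big(\frac{\rho_i}{\ell_i}+\theta_i^{3/2}\frac{\rho_i}{\sqrt{\ell_i}}\Big)\lesssim\sqrt{\frac\varepsilon{\ell_j}}+\frac\omega{\sqrt t}+\omega\Big(\frac{\gamma^2}{\ell_j}\Big)^{3/4}.\tag{4.7}$$
In particular, $R_{j_*}\lesssim\omega$. This also holds when $j_*=J+1$.

For $j<j_*$, use Proposition 3.3. Downward induction with the triangle inequality in $\mathbb R^2$ yields
$$R_j\le R_{j_*}+\sum_{i=j}^{j_*-1}\frac{4\rho_i}{\ell_i}+\Big(\sum_{i=j}^{j_*-1}\frac{12\rho_i^2}{\ell_i}\Big)^{1/2}\lesssim\omega+\sqrt{\varepsilon(j_*-j)}.\tag{4.8}$$
Since $j_*\lesssim\log2m$, estimates (4.6) and (4.8) show that
$$\|d_t\|^2+R_0^2\lesssim D^2/t+\varepsilon\log2m.\tag{4.9}$$
The two $\varepsilon_y$-subgradient inequalities at $y^t$ and $y^{t+1}$ give $\langle v_{t+1}-v_t,s_{t+1}-s_t\rangle\ge-2\varepsilon$. Therefore
$$\mathrm{Res}_t=\|v_{t+1}-v_t\|^2+\|s_{t+1}-s_t\|^2\le\|d_t\|^2+4\varepsilon.$$
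This proves (4.2).

*Step 3: the objective.* Put $c_j=\rho_j(R_j+R_{j+1})$ for $0\le j\le J$. Along exact trajectories, distances and residuals do not increase. Thus (3.4) gives
$$|\Psi(\zeta_t^j)-\Psi(\zeta_t^{j+1})|\le c_j,\qquad\|P(\zeta_t^j)-P(\zeta_t^{j+1})\|\le\sqrt{2c_j}.\tag{4.10}$$
For $j<j_*$, (4.5) and (4.8) give $c_j\lesssim\omega^2\sqrt{\ell_j(j_*-j+1)}$. For $j\ge j_*$, (4.5) and (4.7) give
$$c_j\lesssim\varepsilon+\omega^2\sqrt{\ell_j/t}+\omega^2\gamma(\gamma^2/\ell_j)^{1/4}.$$
Here the second term covers the larger bound on $\rho_J$, because $\ell_J>t/4$. In both ranges,
$$c_j\lesssim\varepsilon+\omega^22^{-(J-j)/2}+\omega^2m\,2^{-|j-j_*|/4}.\tag{4.11}$$
Summing (4.10), we obtain for every $j$
$$\Psi(\zeta_t^j)-F^\star\lesssim\varepsilon\log t+\omega^2m.\tag{4.12}$$
Let $\Psi_t$ be the value of the inexact step at $z_t$. By (3.3) and (4.6),
$$\Psi_t-\Psi(\zeta_t^0)\le(\|d_t\|+R_0)\sqrt{8\varepsilon}+\varepsilon.$$
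For finite $\gamma$, combine this with (3.7), (4.9), (4.12) and $m\le\gamma^2$. The result is (4.4).

*Step 4: the prediction error.* Summing the second inequality of (4.10) over all $j$ would produce $\log^2t$. We therefore use it only for the recent restarts.

Let $j_1$ be the smallest $j\le J$ with $\ell_j\ge576\gamma^4$, and put $j_1=J+1$ if there is none. Then $2^{j_1}\le1152m^4$, so $j_1\lesssim\sqrt m$. By (4.10) and (4.11),
$$\|P(\zeta_t^0)-P(\zeta_t^{j_1})\|\le\sum_{j<j_1}\sqrt{2c_j}\lesssim j_1\sqrt\varepsilon+\omega\sqrt m\lesssim\omega\sqrt m.$$
If $j_1=J+1$, then $P(\zeta_t^{j_1})=Qx^\star$. Otherwise $\gamma$ is finite, and (4.7) gives $\gamma R_{j_1}\lesssim\omega$. In that case, (3.8) and (4.12) imply
$$\|P(\zeta_t^{j_1})-Qx^\star\|^2\lesssim\varepsilon\log t+\omega^2m.$$
Together with (4.6), this proves (4.3). □

**Remark 4.3.** For $\varepsilon=0$, (4.2) recovers the residual rate of the exact ADMM [13]; see [5] for recent lower bounds. For $\gamma=\infty$, the proof of (4.9) needs only (3.2). That estimate therefore also holds for Douglas–Rachford splitting of two maximal monotone operators whose sum has a zero, with the enlargements of [4] in place of $\varepsilon$-subdifferentials.

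## 5 Sharpness of the bounds

**Theorem 5.1.** *Let $t\ge2$, $\delta>0$, $\gamma\in[1,\infty]$ and $m=\min\{\gamma,\sqrt t\}$. Each of the inequalities*
$$\mathrm{Res}_t\gtrsim\delta^2\log2m,\qquad\mathrm{Fit}_t\gtrsim\delta^2(m+\log t),$$
*and, if $\gamma<\infty$,*
$$\mathrm{Obj}_t\gtrsim\delta^2(\gamma^2\log2m+\log t),$$
*holds for some instance of (1.1) and some run with $\beta=1$, $D=0$, exact $y$-steps and residuals $\|e_k\|\le\delta$.*

*For finite $\gamma$, the instance can be a LASSO with $\|Q\|\le\gamma$. For $\gamma=\infty$, it can have $A^TA=I$, $\|Q\|\le1$ and finite-valued $g$.*

Since $I+QWQ^T$ is invertible, every vector $e_k$ is the residual of some $\eta^{k+1}$. We may thus prescribe the residuals.

### 5.1 Linear examples inside the LASSO

Take $A=I$, $B=-I$, $b=0$ and $q=0$, and let $g$ be the indicator of a subspace $S$. Write $\Pi_S$ for the orthogonal projection. By (2.2), one step is
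$$y=\Pi_Sz,\qquad w=2y-z,\qquad x=(I+Q^TQ)^{-1}(w+Q^Te),\qquad z^+=\tfrac12(z+2x-w).\tag{5.1}$$
We start at $z_0=0$. Then
$$\mathrm{Res}_t=\|z_{t+1}-z_t\|^2,\qquad\mathrm{Fit}_t=\|Qx^{t+1}\|^2,\qquad\mathrm{Obj}_t=\tfrac12\|Qy^t\|^2.$$

**Lemma 5.2.** *Suppose $\|Q\|\le\gamma<\infty$ and $\|e_k\|\le\delta$. Any lower bound on one of these three quantities transfers, with an arbitrarily small loss, to a LASSO started at its solution, with the same bounds on the matrix and the residuals.*

*Proof.* Append to $Q$ the rows $\kappa\Pi_{\ker Q}$, where $0<\kappa\le1$, and pad each $e_k$ with zeros. The new matrix is injective and has norm at most $\gamma$. Finitely many steps of (5.1) depend continuously on $\kappa$, so we may assume that $Q$ is injective.

Choose orthonormal coordinates in which $S$ is a coordinate subspace. Let $\chi$ be the indicator vector of its coordinates, and put $\tau=\delta\sqrt{t+1}$. Set $x^\star=y^\star=\tau\chi$, and choose $q$ with $Q^T(q-Qx^\star)=\tau\chi$. This gives a KKT point of the LASSO with parameter $\tau$, where $\lambda^\star=-\tau\chi$ and $z^\star=2\tau\chi$.

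On the cube $\|z-z^\star\|_\infty\le\tau$, soft thresholding equals $y^\star+\Pi_S(z-z^\star)$. By (4.1), the run started at $z^\star$ remains in this cube through time $t+1$. Its deviations from the solution therefore follow (5.1). Finally, $F(y)-F^\star\ge\frac12\|Q(y-y^\star)\|^2$. □

Appending zero columns makes $n/p$ as large as desired without changing the run.

### 5.2 The logarithmic term

This example is a discrete form of the failure of maximal regularity in the supremum norm [1].

Let $S$ be the whole space, put $N=\lfloor\log_2(t+1)\rfloor$, and take $Q=\operatorname{diag}(2^{-j/2})_{0\le j<N}$. For $2^j\le i<2^{j+1}$, let $e_{t-i}$ be $\delta$ times the $j$-th coordinate vector. Let all other residuals vanish.

Here $y=z$ and $z^+=x$. The $j$-th coordinate of $Qy^t$ is
$$\delta\sum_{i=2^j}^{2^{j+1}-1}2^{-j}(1+2^{-j})^{-i}\ge\delta\exp(-2).$$
The corresponding coordinate of $Qx^{t+1}$ is at least half as large. Hence
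$$\mathrm{Fit}_t\gtrsim\delta^2\log t,\qquad\mathrm{Obj}_t\gtrsim\delta^2\log t.\tag{5.2}$$

### 5.3 The terms involving $m$

We construct an instance that stores an error and returns it after a prescribed delay. It realizes the averaged shift, a classical test case for fixed-point iterations [6], as an ADMM.

Index coordinates by $\mathbb Z/N\mathbb Z$, and define the reflections $(Ux)(i)=x(-i)$ and $(Vx)(i)=x(-1-i)$. For finite $\gamma$, take
$$S=\{y:Vy=y\},\qquad Qx=\Big(x(0),\ \frac\gamma2(x-Ux)\Big).$$
The zeroth coordinate vector is fixed by $U$, so $\|Q\|\le\gamma$. Errors are applied only to the first component of $Qx$, and we regard $e_k$ as a scalar.

Put $\alpha=1/(1+\gamma^2)$. In (5.1) we have $w=Vz$. Splitting $w$ into its even and odd parts under $U$ gives
$$(2x-w)(0)=e,\qquad(2x-w)(i)=(1-\alpha)w(-i)+\alpha w(i)\quad(i\ne0).$$
Consequently,
$$\begin{aligned}
x(0)&=\tfrac12\big(z(N-1)+e\big),\\
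z^+(0)&=\tfrac12\big(z(0)+e\big),\\
z^+(i)&=\tfrac12\big(z(i)+(1-\alpha)z(i-1)+\alpha z(-1-i)\big)\qquad(i\ne0).
\end{aligned}\tag{5.3}$$
We call this a *delay line* of length $N$.

For $\gamma=\infty$, let $A$ be an isometry onto $\{u:Uu=u\}$ and let $Qx=(Ax)(0)$. Then (5.3) holds with $\alpha=0$ and with $Ax$ in place of $x$. Replacing the indicator of $S$ by $\tau\operatorname{dist}(\cdot,S)$, where $\tau=\delta\sqrt{t+1}$, does not change the run through time $t+1$, by (4.1).

Let $\tilde z_k$ be the solution of (5.3) with $\alpha=0$. Let $\nu_i$ be the number of fair coin tosses needed to obtain $i$ heads; its mean and variance both equal $2i$. With $e_k=0$ for $k<0$, induction on $i$ gives
$$\tilde z_t(i-1)=\mathbb E\,e_{t-\nu_i}\qquad(1\le i\le N).\tag{5.4}$$
The sets $I_j=\{i\in\mathbb Z:4j(j-1)<i\le4j(j+1)\}$, $j\ge1$, are disjoint. Chebyshev's inequality yields
$$\mathbb P(\nu_{2j^2}\in I_j)\ge3/4.\tag{5.5}$$

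Assume for now that $m\ge24$. Put
$$M=\lfloor m/12\rfloor,\qquad\ell=4M(M+1)\le m^2/18\le t.$$
We use nonzero errors only at times $t-\ell,\dots,t-1$. The right-hand sides in (5.3) are convex combinations, so $\|z_k\|_\infty\le\delta$. Each of these $\ell$ steps increases $\|z_k-\tilde z_k\|_\infty$ by at most $\alpha\delta$. Thus
$$\|z_t-\tilde z_t\|_\infty\le\ell\alpha\delta\le\delta/18.\tag{5.6}$$

**Prediction error.** Take the direct sum of $M$ delay lines, of lengths $2j^2$ for $1\le j\le M$. At time $t-i$ with $i\in I_j$, apply the error $\delta$ to line $j$ and no error to the other lines. The full residual has norm at most $\delta$ at every time.

By (5.4)–(5.6), the last coordinate of every line is at least $3\delta/4-\delta/18\ge\delta/2$ at time $t$. The first equation in (5.3) gives
$$\mathrm{Fit}_t\ge M\delta^2/16\gtrsim m\delta^2.\tag{5.7}$$
Errors made during $M$ different periods have arrived at the same iterate.

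**Residual and objective.** Take one line of length $N=2\ell$. Set $e_{t-i}=(-1)^j\delta$ for $i\in I_j$ and $1\le j\le M$, and put $i_j=2j^2-1$. By (5.4) and (5.5),
$$(-1)^j\tilde z_t(i_j)\ge\delta/2.$$
Also, $\tilde z_t(N-1-i_j)=0$, because $\nu_{N-i_j}\ge N-i_j>\ell$. Using (5.6) and $y^t=(z_t+Vz_t)/2$, we get
$$(-1)^jz_t(i_j)\ge4\delta/9,\qquad(-1)^jy^t(i_j)\ge\delta/6.$$
For $i\ne0$, the coordinate $d_t(i)$ differs from $(z_t(i-1)-z_t(i))/2$ by at most $\alpha\delta$. The block $i_j<i\le i_{j+1}$ has $4j+2\le\ell$ indices. Summing over it gives
$$\Big|\sum_id_t(i)\Big|\ge\frac{4\delta}9-\frac\delta{18}\ge\frac\delta3,\qquad\Big|\sum_i\big(y^t(i)-y^t(i-1)\big)\Big|\ge\frac\delta3.$$
Apply the Cauchy–Schwarz inequality in each block. Both $\|d_t\|^2$ and $\sum_i(y^t(i)-y^t(i-1))^2$ are then at least
$$\frac{\delta^2}9\sum_{j=1}^{M-1}\frac1{4j+2}\gtrsim\delta^2\log2m.$$
For $y\in S$, we have $(y-Uy)(i)=y(i)-y(i-1)$. Therefore
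$$\mathrm{Res}_t\gtrsim\delta^2\log2m,\qquad\text{and}\qquad\mathrm{Obj}_t\gtrsim\gamma^2\delta^2\log2m\quad\text{if }\gamma<\infty.\tag{5.8}$$

*Proof of Theorem 5.1.* For $m\ge24$, use (5.2), (5.7) and (5.8). When a claimed bound has two terms, choose the example corresponding to the larger one. For finite $\gamma$, apply Lemma 5.2.

For $m<24$, (5.2) already gives the bound on $\mathrm{Fit}_t$. To obtain (5.8), use a line of length $4$ whose only nonzero error is $e_{t-1}=\delta$. Then $d_t(0)=-\delta/4$ and $y^t(1)-y^t(0)=-\delta/4$. Hence $\mathrm{Res}_t\ge\delta^2/16$ and, for finite $\gamma$, $\mathrm{Obj}_t\ge\gamma^2\delta^2/128$. Conclude as before. □

### 5.4 More discussions

The constant in Proposition 4.1 is exact. Consider the scalar LASSO with $Q=1$, $\tau=\delta$ and $q=2\delta$. Take $\beta=1$, start at the solution, and let $e_k=\delta$ for all $k$. The iterates converge to $y^\star+\delta$, whose objective error is $\delta^2/2=\varepsilon$.

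The form of the tolerance is also essential. Suppose that we require only that the residual of (1.2) have norm at most $\delta$. Take $\beta=1$, $S=\mathbb R$ and $Q=t^{-1/2}$. The recursion
$$z_{k+1}=\frac{z_k+\delta}{1+1/t},\qquad z_0=0,$$
is then admissible, and $z_k\ge\delta k/3$ for $k\le t$. Both $F(y^t)-F^\star$ and $F(\bar y_t)-F^\star$ are $\gtrsim\delta^2t$. The construction of Lemma 5.2, with $\tau=\delta(t+1)$, turns this into a LASSO example. Every subproblem in it is solved to distance at most $\delta$ and to objective accuracy $\delta^2/2$. Neither of these weaker tests can therefore replace the one in Algorithm 1.

## 6 Safe-guard accuracy levels

### 6.1 Fixed tolerances

Consider (1.1) with finite $\gamma$, exact $y$-steps and a target objective error $\mu>0$. By Theorem 4.2, there is an absolute constant $C$ such that $\mathrm{Obj}_t\le\mu$ whenever
$$t\ge\max\Big\{2,\frac{C\gamma^2D^2}\mu\Big\},\qquad\delta^2\le\frac\mu{C(\gamma^2\log2m+\log t)}.$$
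By Theorem 5.1, the condition on $\delta$ is necessary up to a constant factor for a worst-case guarantee. It depends only on the target, the iteration budget and $\gamma$. If the averaged iterate is returned, any $\delta^2<2\mu$ eventually suffices.

The inner cost remains bounded. By (1.3) and the monotonicity of $\partial g$, the warm start $\eta^k$ has residual at most $\delta+\gamma\sqrt{\mathrm{Res}_{k-1}}$; compare [25, (3.7)]. The reduced matrix has condition number $\kappa\le1+\gamma^2$. After $i$ CG steps, the residual is reduced by a factor of at most $2\sqrt\kappa\,((\sqrt\kappa-1)/(\sqrt\kappa+1))^i$ [23, Lecture 38]. By (4.2), iteration $k\ge3$ therefore needs
$$O\Big(\gamma\log\Big[2\gamma\Big(1+\frac D{\delta\sqrt k}\Big)\Big]\Big)$$
CG steps.

### 6.2 Decreasing tolerances

**Theorem 6.1.** *Fix $\gamma\in[1,\infty]$, $D_0\ge0$ and a nonincreasing sequence $\delta_k>0$. Consider all instances of (1.1) that satisfy Assumption 2.1 and admit the parameter $\gamma$. On these instances, consider all runs with exact $y$-steps, $D\le D_0$ and $\|e_k\|\le\delta_k$. The supremum of each quantity below over these runs tends to zero if and only if the indicated condition holds.*

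| Quantity | $\gamma<\infty$ | $\gamma=\infty$ |
|---|---|---|
| $\mathrm{Res}_t$ | $\delta_k\to0$ | $\delta_k^2\log k\to0$ |
| $\mathrm{Fit}_t$ | $\delta_k^2\log k\to0$ | $\delta_k^2\sqrt k\to0$ |
| $\mathrm{Obj}_t$ | $\delta_k^2\log k\to0$ | not considered |

*For finite $\gamma$, the equivalences remain true when the instances are restricted to the LASSO.*

*Proof.* Residuals of norm at most $\delta_t$ are admissible at every iteration $k\le t$. Theorem 5.1 with $\delta=\delta_t$ proves necessity.

For sufficiency, let $t\ge4$ and regard $k_0=\lfloor t/2\rfloor$ as the initial time. By (3.2),
$$\|z_{k_0}-z^\star\|^2\le D_0^2+\sum_{k<k_0}\delta_k^2.$$
The remaining steps have tolerance $\varepsilon=\delta_{k_0}^2/2$. Put
$$\Omega_t=\frac1t\Big(D_0^2+\sum_{k\le t}\delta_k^2\Big).$$
Monotonicity gives $\delta_{k_0}^2\le2\Omega_t$. Theorem 4.2, applied with horizon $t-k_0$, yields
$$\mathrm{Res}_t\lesssim\Omega_t\log2m,\qquad\mathrm{Fit}_t\lesssim\Omega_t(m+\log t),$$
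and, for finite $\gamma$, $\mathrm{Obj}_t\lesssim\Omega_t(\gamma^2\log2m+\log t)$.

If $\delta_k^2$ is $o(1)$, $o(1/\log k)$ or $o(k^{-1/2})$, then $\Omega_t$ is $o(1)$, $o(1/\log t)$ or $o(t^{-1/2})$, respectively. This proves every entry. □

For example, the tolerances $\delta_k=1/\log(k+2)$ guarantee convergence of the LASSO objective at the last iterate, although no positive power of this sequence is summable.

## 7 Conclusions

We have determined, up to absolute constants, how much a fixed $\varepsilon$-subgradient tolerance can affect the residual and prediction error of the last ADMM iterate, and its objective when $\gamma$ is finite. This answers the fixed-accuracy question of [25] in the worst-case sense. For the LASSO with bounded $\gamma$, errors in the Woodbury system accumulate logarithmically, whereas errors in the original system can accumulate linearly. For rectangular $A$, the squared residual still grows at most logarithmically, but the squared prediction error can grow like $\sqrt t$.

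The absolute constants have not been optimized. It remains open whether the errors produced by a specific solver, such as warm-started CG or another Krylov method [20], can attain these bounds.
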